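\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\RDP}{\textsc{RDPGreed}\xspace}
\newcommand{\Scan}{\textsc{ScanGreed}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\lfloor d/2\rfloor}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\myparagraph}[1]{\vspace{1mm}\noindent\textbf{#1}.}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{How Many Points Does Greedy Regret Minimization Need? Tight Bounds for Small Regret in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-regret minimization query summarizes a dataset by a few points, among which every user with a linear utility finds a nearly best one. The standard algorithm, \RDP, repeatedly adds the point that is currently regretted most. We determine how many points it needs in order to compete with an optimal solution. Fix the dimension $d\ge2$, suppose that some $k$ points have maximum regret ratio at most $\delta$, and let $0<\delta\le\eps\le1/16$ and $L=\ln(1/\eps)$. We prove that \RDP reaches regret ratio $\eps$ after
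\[
O\Big(k^{\hd}\big(1+L/\ln(L\eps/\delta)\big)^{d-1}\Big)
\]
points. We prove a matching lower bound, valid under every tie-breaking rule, when $k$ exceeds a constant depending on $d$ and $\eps\le k^{-3}$. In particular, the worst-case ratio between the greedy size and the optimal size is $\Theta((L/\ln L)^2)$ for three attributes, and is at least a power of $1/\eps$ for four or more. The same upper bound is achieved by a variant that solves at most $2n$ linear programs on $n$ points.
\end{abstract}

\section{Introduction}

A user who must choose among many options with several attributes is best served by a short list. A top-$k$ query~\cite{Ilyas} produces one only if the user's utility function is known, and a skyline query~\cite{Borzsonyi} gives no control over its length. The $k$-regret minimization query of Nanongkai et al.~\cite{Nanongkai} avoids both difficulties. It asks for $k$ points that minimize the largest relative loss of utility over all nonnegative linear utility functions.

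The problem is NP-hard from three dimensions on~\cite{Agarwal,Cao}. The algorithm proposed in~\cite{Nanongkai}, known as \RDP, starts from the best point in the first attribute and keeps adding the point whose absence causes the largest regret. It works well in experiments and is a component of later algorithms~\cite{Peng,Xie}. The basic question about it is how its output compares with the best solution for the same dataset.

Zheng et al.~\cite{Zheng} took up this question through the happiness ratio, which is one minus the regret ratio. They bound the greedy happiness from below by a fraction of the optimal happiness. The fraction depends on the submodularity ratio and the curvature of the instance, and it vanishes when the submodularity ratio does. The derivation also uses a heuristic, namely that the most regretted point has the largest marginal gain. Moreover, even a factor of $1-1/e$ in happiness does not distinguish a regret of $0.3$ from a regret of $0.001$. For the regret itself, the only sharp worst-case comparison with the optimum that we know is the analysis of the closely related Chord algorithm by Daskalakis, Diakonikolas and Yannakakis~\cite{DDY}, which is confined to two dimensions.

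We answer the question in every fixed dimension when the target regret is small. Let $G_d(k,\delta,\eps)$ be the largest number of points that \RDP needs to reach regret ratio $\eps$, over all $d$-dimensional datasets in which some $k$ points achieve regret ratio at most $\delta$. Write $L=\ln(1/\eps)$. For $k\ge k_0(d)$ and $0<\delta\le\eps\le k^{-3}$, we show that
\begin{equation}\label{eq:main}
G_d(k,\delta,\eps)=\Theta\bigg(k^{\hd}\Big(1+\frac{L}{\ln(L\eps/\delta)}\Big)^{d-1}\bigg).
\end{equation}
The first factor is the order of the largest number of facets of a polytope with $k$ vertices. An optimal solution pays for its vertices, whereas \RDP can be made to pay for its facets. The second factor is the number of points that \RDP can waste on one facet.

\myparagraph{Contributions} Our results are the following.
\begin{itemize}
\item We prove the upper bound in~\eqref{eq:main} for all $k$ and all $0<\delta\le\eps\le1/16$ (Theorem~\ref{thm:upper}). It is independent of the size of the dataset. It allows $\eps=\delta$, so nothing need be lost in regret.
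\item We show that the same guarantee can be obtained with at most $2n$ linear programs in total, where \RDP solves about $n$ for each selected point (Theorem~\ref{thm:scan}).
\item We prove a lower bound for $k\ge k_0(d)$ and $\eps\le k^{-2}$, which matches the upper bound in all three parameters once $\eps\le k^{-3}$ (Theorems~\ref{thm:lower} and~\ref{thm:tight}). In particular, $k$ points may achieve an arbitrarily small regret while the greedy regret stays above $1/k^2$ for $\Omega(k^{\hd})$ steps.
\end{itemize}

\myparagraph{Road map} Section~\ref{sec:prelim} defines the problem and the algorithm. Section~\ref{sec:upper} proves the upper bound and gives the faster variant. Section~\ref{sec:lower} proves the lower bound and derives the approximation ratios. Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

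The dimension $d\ge2$ is fixed throughout, and the constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $d$. The $l$th coordinate of a vector $p$ is $p[l]$, its Euclidean norm is $|p|$, and inequalities between vectors are coordinatewise. Table~\ref{tab:not} lists the main symbols.

\begin{table}[tb]
\centering
\caption{Notations}\label{tab:not}
\footnotesize
\begin{tabular}{|c|l|}\hline
Symbol & Description\\\hline\hline
$D,n,d$ & dataset, its size, its dimension\\\hline
$M_S(u)$ & largest utility of a point of $S$ under $u$\\\hline
$g_S(p)$ & gauge of $p$ with respect to $S$\\\hline
$k,\delta$ & size and regret ratio of the reference solution\\\hline
$\eps,L$ & target regret ratio, $\ln(1/\eps)$\\\hline
$\Lambda$ & $1+L/\ln(L\eps/\delta)$\\\hline
\end{tabular}
\end{table}

\subsection{Regret Minimization}

The dataset $D$ consists of $n$ points of $\mathbb{R}^d$ with positive coordinates. A \emph{utility} is a vector in $\U=\mathbb{R}_{\ge0}^d\setminus\{0\}$. For a nonempty compact set $S$, let $M_S(u)=\max_{q\in S}u\cdot q$.

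\myparagraph{Maximum regret ratio} For nonempty $S\subseteq D$, define
\[
R_D(S)=1-\min_{u\in\U}\frac{M_S(u)}{M_D(u)}.
\]
We call $S$ an \emph{$\eps$-regret set} if $R_D(S)\le\eps$.

\myparagraph{Gauge} The \emph{gauge} of a point $p$ with respect to $S$ is
\[
g_S(p)=\max_{u\in\U}\frac{u\cdot p}{M_S(u)}.
\]
It is the value of a linear program (LP): maximize $u\cdot p$ subject to $u\ge0$ and $u\cdot q\le1$ for all $q\in S$.

\subsection{Function Properties}

The first three properties below are immediate from the definitions, and the fourth is LP duality.
\begin{itemize}
\item[(G1)] $g_S$ is positively homogeneous and subadditive.
\item[(G2)] $g_S(q)\le1$ for $q\in S$, and $g_S(p)$ does not increase when $S$ grows.
\item[(G3)] $S\subseteq D$ is an $\eps$-regret set if and only if $g_S(p)\le1/(1-\eps)$ for all $p\in D$.
\item[(G4)] $g_S(p)$ is the minimum of $\sum_{q\in S}\mu_q$ over all $\mu\ge0$ with $\sum_{q\in S}\mu_qq\ge p$.
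\end{itemize}

\subsection{The Greedy Algorithm}

Algorithm~\ref{alg:rdp} states \RDP. Its selection rule is that of~\cite{Nanongkai}, and also that of \textsc{PresGreed} in~\cite{Zheng}, which minimizes $\min\{1,1/g_S(p)\}$. The order of selection does not depend on $\eps$. We call it the \emph{greedy order}. The fixed-size version of the algorithm returns a prefix of the same order.

\begin{algorithm}[tb]
\footnotesize
$S=\{q\}$, where $q\in D$ maximizes $q[1]$\;
\While{$\max_{p\in D}g_S(p)>1/(1-\eps)$}{add to $S$ a point $p\in D$ that maximizes $g_S(p)$\;}
\Return $S$\;
\caption{\RDP$(D,\eps)$}\label{alg:rdp}
\end{algorithm}

\myparagraph{Problem definition} We seek $G_d(k,\delta,\eps)$, the supremum of the output size of \RDP$(D,\eps)$ over all ways of breaking ties and all datasets $D$ that have a $\delta$-regret set of at most $k$ points.

The upper bound uses only one property of the algorithm. Call $q_1,\dots,q_N\in D$ an \emph{$\eps$-sequence} if there are $u_1,\dots,u_N\in\U$ with
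\begin{equation}\label{eq:seq}
u_i\cdot q_i=M_D(u_i)=1,\qquad u_i\cdot q_j<1-\eps\quad(j<i).
\end{equation}

\begin{lemma}\label{lem:seq}
The points selected by \RDP$(D,\eps)$ form an $\eps$-sequence.
\end{lemma}
\begin{proof}
For $q_1$, use a multiple of the first coordinate vector. For $i\ge2$, let $S=\{q_1,\dots,q_{i-1}\}$ and let $u_i$ attain $g_S(q_i)$, scaled so that $u_i\cdot q_i=1$. A point $p\in D$ with $u_i\cdot p>1$ would have a larger gauge than $q_i$, so $M_D(u_i)=1$. Also $M_S(u_i)=1/g_S(q_i)<1-\eps$.
\end{proof}

\section{Guarantees for Greedy Algorithms}\label{sec:upper}

In this section $0<\delta\le\eps\le1/16$, so that $\ln L>1$. Put
\[
\Lambda=1+\frac{L}{\ln(L\eps/\delta)}.
\]
We divide the boundary of the polytope spanned by the reference solution into simplices, and count the selected points above each simplex.

\subsection{Counting Above One Simplex}

In the next lemma, $x_i$ should be read as the position of the $i$th point in the simplex, $\varphi_i$ as its height above the simplex, and $a_i$ as the slope of a supporting hyperplane.

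\begin{lemma}\label{lem:core}
For $i=1,\dots,N$, let $x_i,a_i\in[0,1]^{d-1}$ and $\varphi_i\in\mathbb{R}$ satisfy $a_i\cdot x_i\le\varphi_i\le2d\delta$ and
\begin{equation}\label{eq:tangent}
\varphi_i+a_i\cdot(x_j-x_i)-\varphi_j\ge
\begin{cases}0&\text{for all }j,\\ \eps/2&\text{for }j<i.\end{cases}
\end{equation}
Then $N=O(\Lambda^{d-1})$.
\end{lemma}

\begin{proof}
All $\varphi_i$ lie in $[0,2d\eps]$. After splitting the indices into $8d$ classes, we may assume that they lie in an interval of length $\eps/4$. Let $X_i=x_i+\eps^2\mathbf{1}\in[\eps^2,2]^{d-1}$ and $E_i=a_i\cdot X_i$. Then
\begin{align}
&a_i\cdot(X_j-X_i)\ge\eps/4\qquad(j<i),\label{eq:sep}\\
&E_i\le3d\max\{\delta,\eps^2\}\le3d\eps.\label{eq:E}
\end{align}

Given $\theta>0$, let $B=1+\eps/(5\theta)$ and define the \emph{cell} of $i$ as
\[
c(i)=\big(\lfloor\log_BX_i[l]\rfloor\big)_{l<d}\in\mathbb{Z}^{d-1}.
\]
If $j<i$ have the same cell and $E_i\le\theta$, then $X_j\le BX_i$. This gives $a_i\cdot(X_j-X_i)\le(B-1)\theta=\eps/5$, contradicting~\eqref{eq:sep}. So the indices with $E_i\le\theta$ have distinct cells. Each coordinate of a cell takes at most $2+3L/\ln B$ values, and therefore
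\begin{equation}\label{eq:pack}
\#\{i:E_i\le\theta\}\le\Big(2+\frac{3L}{\ln(1+\eps/(5\theta))}\Big)^{d-1}.
\end{equation}
We will use that $\ln(1+x/C)\ge(\ln x)/C$ for $x,C\ge1$, which follows from concavity.

\emph{Case 1: $\eps/\delta\ge\sqrt L$.} Take $\theta=3d\max\{\delta,\eps^2\}$, so that~\eqref{eq:pack} counts all indices. Its denominator is at least $\min\{\ln(\eps/\delta),L\}/(15d)$. Since $\ln(L\eps/\delta)\le3\ln(\eps/\delta)$ in this case, $N=O(\Lambda^{d-1})$.

\emph{Case 2: $\eps/\delta<\sqrt L$.} Now $\Lambda\ge\frac23L/\ln L$. By~\eqref{eq:pack}, there are $O((L/\ln L)^{d-1})$ indices with $E_i\le\eps/\sqrt L$. Call the other indices \emph{steep}.

To count the steep indices, use the cells for $\theta=3d\eps$, so that $B=1+1/(15d)$. By~\eqref{eq:E} all indices have distinct cells. These cells lie in a box of side $O(L)$, and hence on $O(L^{d-2})$ lines parallel to $\mathbf{1}$. Suppose that $i$ is steep and $c(i)=c(j)+m\mathbf{1}$ with $m\ge2$. Then $X_j\le X_i/B$, and the first inequality in~\eqref{eq:tangent} gives
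\[
\varphi_i-\varphi_j\ge a_i\cdot(X_i-X_j)\ge\Big(1-\frac1B\Big)E_i>\frac{\eps}{16d\sqrt L}.
\]
List the steep indices on one line in the order of their cells and keep every second one. Along this list $\varphi$ increases by more than $\eps/(16d\sqrt L)$ at each step, and by at most $\eps/4$ in total. So each line carries $O(\sqrt L)$ steep indices. Their total number is $O(L^{d-3/2})$, which is $O((L/\ln L)^{d-1})$.
\end{proof}

\subsection{The Upper Bound}

We use the Upper Bound Theorem~\cite{McMullen,Stanley} in the following form. The boundary of a $d$-dimensional polytope with $m$ vertices can be triangulated without new vertices, and such a triangulation has $O(m^{\hd})$ simplices of dimension $d-1$.

\begin{theorem}\label{thm:upper}
Let $0<\delta\le\eps\le1/16$, and suppose that $D$ has a $\delta$-regret set of at most $k$ points. Then every $\eps$-sequence in $D$ has length $O(k^{\hd}\Lambda^{d-1})$. In particular, this bounds the output size of \RDP$(D,\eps)$.
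\end{theorem}

\begin{proof}
Let $S^*$ be the $\delta$-regret set. Let $Q$ be the set of nonnegative points that are dominated by a convex combination of $S^*$. It is the convex hull of the boxes $[0,v]$ with $v\in S^*$, so it is a $d$-dimensional polytope with at most $2^dk$ vertices. Triangulate its boundary into $O(k^{\hd})$ simplices.

Let $q_i,u_i$ satisfy~\eqref{eq:seq}. By (G4), $g_{S^*}(q_i)$ is the least $\mu$ with $q_i\in\mu Q$. So $q_i/g_{S^*}(q_i)$ lies on the boundary of $Q$, and we assign $i$ to a simplex containing it. It suffices to show that each simplex receives $O(\Lambda^{d-1})$ indices.

Fix a simplex with vertices $v_1,\dots,v_d$ and consider only its indices. Write
\[
q_i=\sum_{l}\lambda_i[l]\,v_l,\qquad \sum_l\lambda_i[l]=g_{S^*}(q_i)=1+f_i,
\]
with $\lambda_i\ge0$. By (G3), $f_i\le\delta/(1-\delta)\le2\delta$. Put $w_i[l]=1-u_i\cdot v_l$. Since $v_l\in Q$ and $M_D(u_i)=1$, we have $w_i\in[0,1]^d$. Expanding gives
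\begin{equation}\label{eq:slack}
w_i\cdot\lambda_j-f_j=1-u_i\cdot q_j.
\end{equation}
The right side is always nonnegative, is zero for $j=i$, and exceeds $\eps$ for $j<i$. In particular $f_i=w_i\cdot\lambda_i\ge0$, so the largest coordinate of $\lambda_i$ lies in $[1/d,2]$.

Split the indices into $d$ classes by the position of this largest coordinate. By symmetry, consider the class in which it is the last. Define
\[
x_i=\Big(\frac{\lambda_i[l]}{\lambda_i[d]}\Big)_{l<d},\quad
a_i=(w_i[l])_{l<d},\quad
\varphi_i=\frac{f_i}{\lambda_i[d]}.
\]
Then $\varphi_i=a_i\cdot x_i+w_i[d]$, so $a_i\cdot x_i\le\varphi_i\le2d\delta$. By~\eqref{eq:slack},
\[
\varphi_i+a_i\cdot(x_j-x_i)-\varphi_j=\frac{1-u_i\cdot q_j}{\lambda_j[d]}.
\]
Hence~\eqref{eq:tangent} holds, and Lemma~\ref{lem:core} bounds the class. The statement about \RDP follows from Lemma~\ref{lem:seq}.
\end{proof}

\subsection{Accelerated Processing}

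To return $N$ points, \RDP solves up to $nN$ LPs. This cost motivated the sampling method of~\cite{Zheng}. Theorem~\ref{thm:upper} shows that the guarantee does not require finding the most regretted point. It is enough to find any utility with regret above $\eps$ and add its best point. Algorithm~\ref{alg:scan} does this. It is Clarkson's output-sensitive method for extreme points~\cite{Clarkson94}, run with a tolerance.

\begin{algorithm}[tb]
\footnotesize
$S=\{q\}$, where $q\in D$ maximizes $q[1]$\;
\ForEach{$p\in D$}{
\While{$g_S(p)>1/(1-\eps)$}{
let $u$ be an optimal solution of the LP for $g_S(p)$\;
add to $S$ a point $q\in D$ that maximizes $u\cdot q$\;}}
\Return $S$\;
\caption{\Scan$(D,\eps)$}\label{alg:scan}
\end{algorithm}

\begin{theorem}\label{thm:scan}
Under the assumptions of Theorem~\ref{thm:upper}, \Scan$(D,\eps)$ returns an $\eps$-regret set of size $N=O(k^{\hd}\Lambda^{d-1})$. It makes $N$ top-$1$ queries and solves at most $n+N\le2n$ LPs.
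\end{theorem}
\begin{proof}
When $q$ is added, $M_S(u)<(1-\eps)\,u\cdot p\le(1-\eps)\,u\cdot q$. So the added points form an $\eps$-sequence, and Theorem~\ref{thm:upper} bounds $N$. Once the inner loop ends for $p$, (G2) keeps $g_S(p)\le1/(1-\eps)$. The output is therefore an $\eps$-regret set by (G3). Each LP either adds a new point or ends an inner loop.
\end{proof}

\section{Tightness of the Guarantee}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $d\ge2$ there is a constant $k_0$ with the following property. For all $k\ge k_0$ and $0<\delta\le\eps\le k^{-2}$, there is a dataset with a $\delta$-regret set of at most $k$ points on which \RDP$(D,\eps)$ returns
\[
\Omega\bigg(k^{\hd}\Big(1+\frac{\ln(1/(\eps k^2))}{\ln(L\eps/\delta)}\Big)^{d-1}\bigg)
\]
points, however ties are broken.
\end{theorem}

The dataset has three kinds of points. The \emph{frame} has $O(k)$ points, spans $\Omega(k^{\hd})$ faces and is selected first. The $O(k)$ \emph{guards} lie about $\eps$ above the frame, and together with it they form a $\delta$-regret set. The many \emph{decoys} lie above the faces, slightly higher than the guards. \RDP always prefers a decoy to a guard, but each decoy does almost nothing for the remaining ones.

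The main difficulty is to make the algorithm select the frame first, although the other points lie above it. We obtain the frame by running the algorithm itself on a curved set. All other points are then placed in the gap between the frame and the convex hull of that set.

\subsection{The Frame}

\myparagraph{Parameters} Take $k_0\ge24d$ and put
\[
h=\frac{\eps}{1-\eps},\qquad\kappa=\Big(\frac{3d}{k}\Big)^2,\qquad s=\frac{8h}{\kappa}.
\]
Then $1+h=1/(1-\eps)$ and $\delta\le h\le2\eps$. The assumptions give
\begin{equation}\label{eq:par}
\kappa\le\frac1{64},\qquad h\le\frac\kappa2,\qquad s\le\frac{\eps k^2}{d}\le\frac1d.
\end{equation}

\myparagraph{Coordinates} Let $A=I+J/(16d)$, where $J$ is the all-ones matrix. We construct nonzero points $x\ge0$, and the actual dataset consists of the positive points $Ax$. Since $u\cdot Ax=(Au)\cdot x$, we may work with the points $x$ if we replace $\U$ by the cone $\C=A\U$. We do so for the rest of the construction. Properties (G1)--(G3) are unchanged. The first selected point now maximizes $(Ae_1)\cdot x$, which we denote by $g_\emptyset(x)$.

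All vectors in $\C$ are positive. Since $A^{-1}=I-J/(17d)$,
\begin{equation}\label{eq:cone}
[1/8,2]^d\subseteq\C.
\end{equation}

Divide the coordinates into $b=\hd$ blocks of two, followed by a block of one if $d$ is odd. Let $\Gamma$ be the set of nonnegative unit vectors supported in a single block. It consists of $b$ quarter circles, together with $e_d$ if $d$ is odd. For $u\in\C$, the value $M_\Gamma(u)$ is the largest Euclidean norm of a block of $u$.

\myparagraph{Construction} Start with $Y_0=\emptyset$. In step $i\ge1$, choose a maximizer $\hat y_i$ of $g_{Y_{i-1}}$ on $\Gamma$ and set
\[
y_i=(1+h/i)\,\hat y_i,\qquad Y_i=Y_{i-1}\cup\{y_i\}.
\]
Stop as soon as $g_{Y_i}\le1/(1-\kappa)$ on all of $\Gamma$. The final set $Y$ is the frame, and $\hat y=y/|y|$ is the \emph{direction} of $y\in Y$. The factors $1+h/i$ serve only to remove ties.

\begin{lemma}\label{lem:frame}
The construction stops, and the following hold.
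\begin{itemize}
\item[(a)] $\hat y_i\cdot\hat y_j<1-\kappa$ for $i\ne j$, and $|Y|\le k/3$.
\item[(b)] Each quarter circle contains $\Omega(k)$ directions whose two block coordinates are both at least $1/4$. If $d$ is odd, some $z\in Y$ has direction $e_d$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $j<i$. As in Lemma~\ref{lem:seq}, some $u\in\C$ satisfies $u\cdot\hat y_i=M_\Gamma(u)=1$ and $u\cdot\hat y_j\le u\cdot y_j<1-\kappa$. In the block of $\hat y_i$, the vector $u$ has norm at most $1$ and inner product $1$ with $\hat y_i$. So it equals $\hat y_i$ there. This proves $\hat y_i\cdot\hat y_j<1-\kappa$ for directions in the same block. Directions in different blocks are orthogonal.

Two directions thus make an angle of more than $\sqrt{2\kappa}$, and a quarter circle contains at most $2/\sqrt\kappa$ of them. Hence the construction stops, with $|Y|\le d/\sqrt\kappa=k/3$.

(b) Take $x\in\Gamma$ whose coordinates in its own block are all at least $1/2$. Let $u$ equal $x$ in that block and $1/8$ in every other coordinate. Then $u\in\C$ by~\eqref{eq:cone}, and $u\cdot x=1$. By the stopping rule, some $y\in Y$ has $u\cdot y\ge1-\kappa$, so $u\cdot\hat y\ge1-2\kappa$. A direction in another block has utility at most $\sqrt2/8$. Therefore $\hat y$ lies in the block of $x$, and $|x-\hat y|\le2\sqrt\kappa\le1/4$.

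Taking $x=e_d$ for odd $d$ gives $z$. On a quarter circle, the admissible $x$ form an arc of length $\pi/6$. One direction is within $2\sqrt\kappa$ of only a part of length $O(1/k)$, so $\Omega(k)$ directions are needed.
\end{proof}

On each circle, the directions with both coordinates at least $1/4$ are consecutive. For $k_0$ large enough, we can group their frame points into $\Omega(k)$ disjoint \emph{pairs} of neighbors. A \emph{face} $F$ consists of one pair from each circle, together with $z$ if $d$ is odd. There are $\Omega(k^b)$ faces. We list the points of each face as $F_1,\dots,F_d$, with $z$ last if it is present.

\begin{lemma}\label{lem:tilt}
For every face $F$ and every $w\in[0,\kappa/2]^d$, there is $u\in\C$ such that $u\cdot F_l=1-w[l]$ for all $l$, and $u\cdot y\le1-\kappa/2$ for all $y\in Y\setminus F$.
\end{lemma}

\begin{proof}
We need $u\cdot\hat F_l=(1-w[l])/|F_l|$, which is a number in $[1-\kappa,1]$ by~\eqref{eq:par}. For odd $d$ this fixes $u[d]\in[1-\kappa,1]$.

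Consider a pair $\{y,y'\}\subseteq F$, with required values $\sigma,\sigma'$ on $\hat y,\hat y'$. Let $c=\hat y\cdot\hat y'\in[0,1-\kappa)$. In this block take
\[
u=\frac{\sigma-c\sigma'}{1-c^2}\,\hat y+\frac{\sigma'-c\sigma}{1-c^2}\,\hat y'.
\]
This vector has the required values. Its two coefficients are nonnegative, and their sum is $(\sigma+\sigma')/(1+c)\in[1/2,2]$. So its coordinates lie in $[1/8,2]$. Doing this in every block gives $u\in\C$ by~\eqref{eq:cone}.

Let $y''$ be another frame point in the block. Since $y$ and $y'$ are neighbors, we may assume that $\hat y$ lies between $\hat y'$ and $\hat y''$. Then $\hat y''=\mu\hat y-\mu'\hat y'$ with $\mu,\mu'>0$. From $\sigma\le1$ and $\sigma'\ge c$ we get
\[
u\cdot\hat y''=\mu\sigma-\mu'\sigma'\le\mu-\mu'c=\hat y\cdot\hat y''<1-\kappa.
\]
Hence $u\cdot y''\le(1+h)(1-\kappa)\le1-\kappa/2$.
\end{proof}

Call a point \emph{hidden} if it has the form $\rho\sum_{y\in Y}\lambda_yy$, where $0<\rho\le1+2h$ and $\lambda$ is a probability vector with weight at least $s$ on both points of some pair.

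\begin{lemma}\label{lem:hide}
If a dataset consists of $Y$ and finitely many hidden points, then every greedy order begins with $y_1,\dots,y_{|Y|}$.
\end{lemma}

\begin{proof}
Let $\|x\|$ be the sum of the Euclidean norms of the blocks of $x$. This norm is monotone on nonnegative vectors. For a pair $\{y,y'\}$, Lemma~\ref{lem:frame}(a) gives $|\hat y+\hat y'|\le2-\kappa/2$. Splitting off $s(\hat y+\hat y')$ from $\sum_y\lambda_y\hat y$ shows that a hidden point $x$ satisfies
\[
\|x\|\le(1+2h)(1+h)(1-s\kappa/2)\le e^{3h-4h}<1.
\]

Suppose that $Y_{i-1}$ has been selected, where $i\le|Y|$. Let $\mu>0$ be the maximum of $g_{Y_{i-1}}$ on $\Gamma$. The gauge of $y_i$ is $(1+h/i)\mu$. A later frame point $y_j$ has gauge at most $(1+h/j)\mu$. An earlier one exists only if $i\ge2$, and has gauge at most $1<\mu$. A hidden point $x$ is a nonnegative combination of points of $\Gamma$ with total weight $\|x\|$, so its gauge is less than $\mu$ by (G1). Thus $y_i$ is the unique maximizer.
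\end{proof}

\subsection{Guards and Decoys}

We place the same arrangement of decoys above every face. A \emph{pattern} is a nonempty finite family of triples $(\lambda^\alpha,\rho_\alpha,w^\alpha)$. Here $\lambda^\alpha\in\mathbb{R}^d$ is a probability vector, $\rho_\alpha\in(1+h,\,1+h+\delta/2]$ is a \emph{height}, and $w^\alpha\in[0,\kappa/2]^d$. We require the following for every $\alpha$.
\begin{itemize}
\item[(P1)] $\lambda^\alpha[l]\ge s$ for $l\le2b$. If $d$ is odd, $h\lambda^\alpha[d]\le\delta/2$.
\item[(P2)] $\rho_\alpha(1-w^\alpha\cdot\lambda^\alpha)$ exceeds $1+h$, and exceeds every height $\rho_\beta<\rho_\alpha$.
\item[(P3)] $w^\alpha\cdot\lambda^\beta\ge2h$ whenever $\beta\ne\alpha$ and $\rho_\beta\ge\rho_\alpha$.
\end{itemize}

\begin{lemma}\label{lem:pattern}
Given a pattern with $m$ triples, there is a dataset with a $\delta$-regret set of at most $k$ points on which \RDP$(D,\eps)$ returns $\Omega(mk^b)$ points, however ties are broken.
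\end{lemma}

\begin{proof}
For each paired point $y$ with partner $y'$, define a guard $o_y$. For each face $F$ and each $\alpha$, define a decoy $x_{F,\alpha}$:
\begin{align*}
o_y&=(1+h)\big((1-s)y+sy'\big),\\
x_{F,\alpha}&=\rho_\alpha\sum_l\lambda^\alpha[l]\,F_l.
\end{align*}
Let $D$ consist of the frame, the guards and the decoys. All guards and decoys are hidden.

\emph{A small $\delta$-regret set.} Let $S^*$ consist of the frame and the guards, so $|S^*|\le2|Y|\le k$. Consider a decoy of height $\rho$ with weights $\lambda_y$, and put $\lambda_z=0$ if $d$ is even. For each pair $\{y,y'\}$ of its face, (P1) gives $\lambda_y/(\lambda_y+\lambda_{y'})\in[s,1-s]$. So $\lambda_yy+\lambda_{y'}y'$ is $(\lambda_y+\lambda_{y'})/(1+h)$ times a convex combination of $o_y$ and $o_{y'}$. By (G1) and (G2), the gauge of the decoy with respect to $S^*$ is at most
\begin{align*}
\rho\Big(\frac{1-\lambda_z}{1+h}+\lambda_z\Big)&=\frac{\rho}{1+h}(1+h\lambda_z)\\
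&\le(1+\delta/2)^2\le\frac1{1-\delta}.
\end{align*}
Thus $S^*$ is a $\delta$-regret set.

\emph{A utility for each decoy.} Fix $F$ and $\alpha$, and take $u$ from Lemma~\ref{lem:tilt} with $w=w^\alpha$. Then $u\cdot y\le1$ on $Y$, and
\begin{equation}\label{eq:own}
u\cdot x_{F,\alpha}=\rho_\alpha(1-w^\alpha\cdot\lambda^\alpha)>1+h.
\end{equation}
A decoy of another face has weight at least $s$ on a point outside $F$. Its utility is at most $(1+2h)(1-s\kappa/2)<1$. By (P3), a decoy $x_{F,\beta}$ with $\beta\ne\alpha$ and $\rho_\beta\ge\rho_\alpha$ has utility at most $(1+2h)(1-2h)<1$. In particular, all decoys are distinct.

\emph{The greedy order.} By Lemma~\ref{lem:hide}, the frame comes first. We claim that all decoys follow, in order of nonincreasing height. Suppose that the current set $S$ consists of $Y$ and some decoys, each at least as high as every remaining decoy. Let $x_{F,\alpha}$ be a highest remaining decoy. Its utility $u$ has $M_S(u)\le1$, so
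\[
g_S(x_{F,\alpha})\ge\rho_\alpha(1-w^\alpha\cdot\lambda^\alpha).
\]
This exceeds $1+h=1/(1-\eps)$, so the algorithm stops neither at $S$ nor earlier.

Since $Y\subseteq S$, every guard has gauge at most $1+h$, and every decoy has gauge at most its height. Points of $S$ have gauge at most $1$. By (P2), every maximizer of $g_S$ is therefore a remaining decoy of height $\rho_\alpha$. This proves the claim, and all $\Omega(mk^b)$ decoys are returned.
\end{proof}

It remains to find a large pattern. We use a geometric grid that accumulates at one corner of the face, with heights that decrease toward the corner.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A pattern with one triple always exists. Let $\lambda$ be uniform on the first $2b$ coordinates, $\rho=1+h+\delta/2$ and $w=0$. Then (P1) holds because $s\le1/d$, and (P2) and (P3) are trivial.

Now let
\[
t=\Big\lfloor\frac{\ln(1/(\eps k^2))}{\ln(32d^2L\eps/\delta)}\Big\rfloor,
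\]
and suppose that $t\ge1$. We construct a pattern with $t^{d-1}$ triples. Put
\[
\eta=\frac{\delta}{2dt},\qquad r=\frac{\eta}{8dh}=\frac{\delta}{16d^2th}\le\frac1{16d^2}.
\]
Since $t\le L$ and $h\le2\eps$, we have $1/r\le32d^2L\eps/\delta$. The choice of $t$ and~\eqref{eq:par} then give
\begin{equation}\label{eq:rt}
r^t\ge\eps k^2\ge2s=16h/\kappa.
\end{equation}
For $\alpha\in\{1,\dots,t\}^{d-1}$, define
\begin{align*}
\lambda^\alpha&=(1,r^{\alpha_1},\dots,r^{\alpha_{d-1}})/Z_\alpha,\\
w^\alpha&=4h\,(0,r^{1-\alpha_1},\dots,r^{1-\alpha_{d-1}}),\\
\rho_\alpha&=1+h+\eta\Big(dt-\sum_l\alpha_l\Big),
\end{align*}
where $Z_\alpha\in[1,2]$ makes the coordinates of $\lambda^\alpha$ sum to $1$. The heights lie in $[1+h+\eta,\,1+h+\delta/2]$, and unequal heights differ by at least $\eta$. By~\eqref{eq:rt}, the coordinates of $w^\alpha$ are at most $\kappa/4$.

For (P1), every coordinate of $\lambda^\alpha$ is at least $r^t/2\ge s$, and $h\lambda^\alpha[d]\le hr\le\delta/2$.

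For (P2), we have $w^\alpha\cdot\lambda^\alpha\le4(d-1)hr<\eta/2$ and $\rho_\alpha\le2$. Hence $\rho_\alpha(1-w^\alpha\cdot\lambda^\alpha)>\rho_\alpha-\eta$.

For (P3), let $\beta\ne\alpha$ and $\rho_\beta\ge\rho_\alpha$. Then $\sum_l\beta_l\le\sum_l\alpha_l$, so $\beta_l\le\alpha_l-1$ for some $l$. This coordinate alone contributes at least $4hr^{1-\alpha_l}r^{\beta_l}/2\ge2h$ to $w^\alpha\cdot\lambda^\beta$.

In all cases there is a pattern with $\max\{1,t\}^{d-1}$ triples. Since $\ln(L\eps/\delta)\ge1$, the denominator in the definition of $t$ is $O(\ln(L\eps/\delta))$. Lemma~\ref{lem:pattern} completes the proof.
\end{proof}

Deleting redundant points from the output does not remove the factor $k^{\hd}$. With the one-triple pattern, the output consists exactly of the frame and the decoys. Under the utility in~\eqref{eq:own}, every other output point scores at most $1$. So every $\eps$-regret subset of the output contains all $\Omega(k^{\hd})$ decoys.

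\subsection{Approximation Ratios}

\begin{theorem}\label{thm:tight}
For fixed $d\ge2$, $k\ge k_0$ and $0<\delta\le\eps\le k^{-3}$,
\[
G_d(k,\delta,\eps)=\Theta\big(k^{\hd}\Lambda^{d-1}\big).
\]
\end{theorem}
\begin{proof}
Here $\ln(1/(\eps k^2))\ge L/3$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match.
\end{proof}

The exponent $3$ can be replaced by any constant larger than $2$, on which the hidden constants then depend. We finish with the consequences for the two usual forms of the query. In the first form, the regret is given and the size is minimized.

\begin{corollary}\label{cor:size}
As $\eps\to0$, the worst-case ratio between the output size of \RDP$(D,\eps)$ and the minimum size of an $\eps$-regret set is
\[
\begin{cases}
\Theta(L/\ln L)&\text{for }d=2,\\
\Theta\big((L/\ln L)^2\big)&\text{for }d=3,\\
\Omega\big(\eps^{-(\hd-1)/2}\big)&\text{for fixed }d\ge4.
\end{cases}
\]
\end{corollary}
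\begin{proof}
Take $\delta=\eps$. For the upper bounds, apply Theorem~\ref{thm:upper} with $k$ equal to the minimum size. For the lower bounds, apply Theorem~\ref{thm:lower} with $k=k_0$ if $d\le3$, and with $k=\lfloor\eps^{-1/2}\rfloor$ if $d\ge4$.
\end{proof}

In the second form, the size is given and the regret is minimized.

\begin{corollary}\label{cor:regret}
Fix $d\ge2$, and consider datasets with a $\delta$-regret set of at most $k$ points.
\begin{itemize}
\item[(a)] If $0<\delta\le1/256$ and $t\ge2$, then \RDP has regret ratio at most $\delta^{1-1/t}$ after $O(k^{\hd}t^{d-1})$ points.
\item[(b)] If $k\ge k_0$, its regret ratio can remain above $1/k^2$ for $\Omega(k^{\hd})$ steps, however small $\delta>0$ is.
\item[(c)] For every $k\ge k_0$, $N\ge1$ and $C\ge1$, there is a dataset on which its first $N$ points have more than $C$ times the regret ratio of the best $k$ points.
\end{itemize}
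\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:upper} with $\eps=\delta^{1-1/t}$. Then $\ln(\eps/\delta)\ge L/t$, so $\Lambda\le1+t$. For (b), apply Theorem~\ref{thm:lower} with $\eps=k^{-2}$. For (c), apply it with $\eps=C\delta$. The bound then tends to infinity as $\delta\to0$.
\end{proof}

\section{Related Work}\label{sec:rel}

Nanongkai et al.~\cite{Nanongkai} introduced the query and \RDP, and Peng and Wong~\cite{Peng} gave a geometric implementation of the greedy rule. Kernel-based methods~\cite{Agarwal,Cao} and \textsc{Sphere}~\cite{Xie} guarantee regret $O(k^{-2/(d-1)})$ with $k$ points. That rate is optimal over all datasets, but it does not compare the output with the optimum of the given dataset. Hitting-set methods do give such a comparison. In fixed dimension they come within a logarithmic factor of the optimal size~\cite{Clarkson93,Agarwal,BHR}. Corollary~\ref{cor:size} shows that \RDP has no guarantee of that kind for $d\ge4$. The question studied here comes from Zheng et al.~\cite{Zheng}, but our proofs use neither their heuristic nor submodularity.

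The closest earlier result is due to Daskalakis, Diakonikolas and Yannakakis~\cite{DDY}. They count the weighted-sum optimizations made by the planar Chord algorithm. For objectives of bounded range, they prove a worst-case ratio of $\Theta(\log(1/\eps)/\log\log(1/\eps))$. The case $d=2$ of Corollary~\ref{cor:size} is the regret counterpart of their theorem, and we do not claim it as new. Their lower bound makes the algorithm approach one good point through a long series of slightly better ones. Our grid pattern is a multidimensional form of that idea.

Farthest-point refinement of convex bodies in higher dimensions was studied by Kamenev~\cite{Kamenev93,Kamenev99}, who analyzed its convergence rate and its asymptotic efficiency on smooth bodies. Blum, Har-Peled and Raichel~\cite{BHR} compared it with the optimum, without any dependence on the dimension. For data in the unit ball, if $k$ points achieve Hausdorff error $\eps$, then $O(k/\eps^{2/3})$ greedy points achieve error $O(\eps^{1/3})$. Our bounds need a fixed dimension, but they allow the greedy error to equal the reference error.

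Vernicos and Walsh~\cite{VW} bound the volume of a ball in the Hilbert geometry of a polytope by the number of its flags times a polynomial in the radius. Our packing in logarithmic coordinates, one simplex at a time, is in the same spirit. The exact factor $\Lambda^{d-1}$ needs the further fact that each selected point is the best one for its utility, which is how Lemma~\ref{lem:core} controls the steep indices. Polygons in orthogonal planes, which underlie our frame, are a classical example of a polytope with $\Theta(k^{\hd})$ facets.

\section{Conclusion}\label{sec:conc}

We determined, up to factors depending on the dimension, how many points \RDP needs to reach regret $\eps$ when $k$ points achieve regret $\delta$, for $k\ge k_0(d)$ and $0<\delta\le\eps\le k^{-3}$. With up to three attributes, the algorithm is within a polylogarithmic factor of the optimal size. With four or more, it can need a number of points proportional to the number of facets of the reference solution. The upper bound extends to all $\eps\le1/16$ and can be achieved with a linear number of LPs.

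These are worst-case results, and we make no claim about typical data. The exact order of $G_d(k,\delta,\eps)$ for $\eps$ near or above $k^{-2}$ remains open, as does the dependence of the constants on $d$.

\begin{thebibliography}{99}
\bibitem{Ilyas} I.~F. Ilyas, G.~Beskales, and M.~A. Soliman, ``A survey of top-$k$ query processing techniques in relational database systems,'' \emph{ACM Comput. Surv.}, vol.~40, no.~4, 2008.
\bibitem{Borzsonyi} S.~B\"orzs\"onyi, D.~Kossmann, and K.~Stocker, ``The skyline operator,'' in \emph{ICDE}, 2001.
\bibitem{Nanongkai} D.~Nanongkai, A.~Das Sarma, A.~Lall, R.~J. Lipton, and J.~Xu, ``Regret-minimizing representative databases,'' \emph{PVLDB}, vol.~3, 2010.
\bibitem{Agarwal} P.~K. Agarwal, N.~Kumar, S.~Sintos, and S.~Suri, ``Efficient algorithms for $k$-regret minimizing sets,'' in \emph{SEA}, 2017. arXiv:1702.01446.
\bibitem{Cao} W.~Cao, J.~Li, H.~Wang, K.~Wang, R.~Wang, R.~C.-W. Wong, and W.~Zhan, ``$k$-regret minimizing set: Efficient algorithms and hardness,'' in \emph{ICDT}, 2017.
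\bibitem{Peng} P.~Peng and R.~C.-W. Wong, ``Geometry approach for $k$-regret query,'' in \emph{ICDE}, 2014.
\bibitem{Xie} M.~Xie, R.~C.-W. Wong, J.~Li, C.~Long, and A.~Lall, ``Efficient $k$-regret query algorithm with restriction-free bound for any dimensionality,'' in \emph{SIGMOD}, 2018.
\bibitem{Zheng} J.~Zheng, Q.~Dong, X.~Wang, Y.~Zhang, W.~Ma, and Y.~Ma, ``Efficient processing of $k$-regret minimization queries with theoretical guarantees,'' arXiv:2103.11630, 2021.
\bibitem{DDY} C.~Daskalakis, I.~Diakonikolas, and M.~Yannakakis, ``How good is the Chord algorithm?'' \emph{SIAM J. Comput.}, vol.~45, no.~3, 2016. arXiv:1309.7084.
\bibitem{McMullen} P.~McMullen, ``The maximum numbers of faces of a convex polytope,'' \emph{Mathematika}, vol.~17, 1970.
\bibitem{Stanley} R.~P. Stanley, ``The upper bound conjecture and Cohen--Macaulay rings,'' \emph{Stud. Appl. Math.}, vol.~54, 1975.
\bibitem{Clarkson94} K.~L. Clarkson, ``More output-sensitive geometric algorithms,'' in \emph{FOCS}, 1994.
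\bibitem{Clarkson93} K.~L. Clarkson, ``Algorithms for polytope covering and approximation,'' in \emph{WADS}, 1993.
\bibitem{BHR} A.~Blum, S.~Har-Peled, and B.~Raichel, ``Sparse approximation via generating point sets,'' in \emph{SODA}, 2016. arXiv:1507.02574.
\bibitem{Kamenev93} G.~K. Kamenev, ``The efficiency of Hausdorff algorithms for approximating convex bodies by polytopes,'' \emph{Comput. Math. Math. Phys.}, vol.~33, no.~5, pp.~709--716, 1993.
\bibitem{Kamenev99} G.~K. Kamenev, ``Efficient algorithms for approximation of nonsmooth convex bodies,'' \emph{Comput. Math. Math. Phys.}, vol.~39, no.~3, pp.~423--427, 1999.
\bibitem{VW} C.~Vernicos and C.~Walsh, ``Flag-approximability of convex bodies and volume growth of Hilbert geometries,'' arXiv:1809.09471, 2018.
\end{thebibliography}

\end{document}
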